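\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newtheorem*{cor}{Corollary}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\pairs}{\operatorname{pairs}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title[]{t-SNE clusters at every scale.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
t-SNE draws a data set in the plane by minimizing a Kullback-Leibler divergence. Its known clustering guarantees assume well-separated clusters and mostly concern the early exaggeration phase. We describe what a minimizer of the actual loss displays for arbitrary input. Viewed at length scale $R$, the plot solves the modularity (constant Potts) clustering problem at a resolution proportional to $R^{-2}$. This holds for all $R \geq 2$ at once, up to a polylogarithmic factor and an explicit error term due to pairs at distance less than 1. The same argument gives the large-data scaling law of t-SNE. For $n$ points on a $d$-dimensional manifold and perplexity $k$, the optimal plot has size $(n/k)^{(d+1)/(2d)}$, has fractal dimension $2d/(d+1)$, and raises typical distances to the power $(d+1)/2$, all up to logarithms. The main tool is a random process that folds the plane along lines.
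\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Introduction.}
The t-SNE method of van der Maaten \& Hinton \cite{MH} turns a data set into affinities $p_{ij}$ and looks for points $y_1, \dots, y_n$ in the plane whose distances reproduce them. Users then read clusters off the plot. Linderman \& Steinerberger \cite{LS} proved that well-separated clusters contract during early exaggeration, an initial phase in which the attractive forces are multiplied by a large factor. Arora, Hu \& Kothari \cite{AHK} showed that such clusters also end up apart, and Cai \& Ma \cite{CM} made the link between this phase and spectral clustering rigorous. All of these results assume strongly clustered data, and the assumptions often fail in practice \cite{YCC}.

Less is known about the loss that t-SNE is meant to minimize. Shaham \& Steinerberger \cite{SS} studied minimizers of SNE and related losses for well-separated clusters. Jeong \& Wu \cite{JW} gave conditions under which minimizers exist. Li \& Mossel \cite{LM} found inputs for which they collapse, and Bergam, Snoeck \& Verma \cite{BSV} showed that a plot does not determine how far apart the clusters are in the input space. For large samples, Auffinger \& Fletcher \cite{AF} obtained a limit when the perplexity is proportional to $n$. At smaller perplexity, Murray \& Pickarski \cite{MP} showed that minimizers of an averaged loss cannot converge without rescaling. Calder, Huang, Murray \& Pickarski \cite{CHMP} computed the limit of the loss on rescaled smooth maps and found that, because of microstructure, it has no minimizer when the dimension is reduced. The behavior of the true minimizers in this regime is stated as an open problem in \cite{HM}.

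\subsection{A case study.}
In the analysis of single-cell data, one commonly partitions a neighborhood graph with the Louvain or Leiden algorithm \cite{BGLL, TWE} and uses the result to color a t-SNE plot. These algorithms optimize modularity or a close relative, and they have a resolution parameter that controls the number of clusters. The colors tend to match the islands in the plot. When the resolution is raised, they tend to match parts of islands. Why should a single picture agree with a whole family of combinatorial problems? And what does the picture look like if the data have no clusters at all? These are versions of the questions in \cite[\S 1.2]{LS} about the correspondence between clusters in the plot and clusters in the data.

\subsection{Summary of main results.}
We first give informal statements; the precise ones are in \S\ref{sec:main}. Let $\Y$ minimize the t-SNE loss, without exaggeration, and let $Z = \sum_{i \neq j}(1 + |y_i - y_j|^2)^{-1}$.

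\begin{enumerate}
\item \textit{Length is resolution.} For arbitrary affinities and every $R \geq 2$, cutting the plot into pieces of size $R$ gives a nearly optimal solution of the clustering problem
$$ \mbox{minimize} \quad (\mbox{affinity between clusters}) + \frac{1}{ZR^2}\, (\mbox{number of pairs within clusters}).$$
The rule for cutting uses only the plot.

\item \textit{Recovery.} In particular, clusters are displayed when they are sufficiently better connected internally than externally. They may be sparse, and there may be any number of them.

\item \textit{A power law.} Suppose the data $x_1, \dots, x_n$ lie on a $d$-dimensional manifold, the perplexity is $k$, and $h = (k/n)^{1/d}$. Then, at every scale above $h$ and up to logarithms, typical pairs satisfy
$$ |y_i - y_j| \approx \left( \frac{|x_i - x_j|}{h} \right)^{(d+1)/2}.$$
Thus the plot has size about $(n/k)^{(d+1)/(2d)}$.

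\item \textit{Fractal geometry.} In the same setting the plot has correlation dimension $2d/(d+1)$. If $d \geq 2$, the manifold is torn apart at all scales up to nearly the size of the plot.
\end{enumerate}

These are statements about global minimizers. They extend, with an additive error, to configurations of nearly minimal loss. We do not prove that gradient descent finds such configurations, and we make no attempt to obtain useful numerical constants.

\subsection{Organization.}
\S\ref{sec:examples} explains the exponents on two examples. \S\ref{sec:main} fixes notation and states the results, and \S\ref{sec:modularity} relates them to modularity. \S\ref{sec:folding} develops the geometric tools. The theorem for arbitrary data is proved in \S\ref{sec:proof} and the scaling law in \S\ref{sec:scaling}.

\section{Examples}\label{sec:examples}
The computations in this section are heuristic and are not used in the proofs.

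\subsection{Two clusters.}
Draw two groups of $m$ points as tight clumps at distance $R \gg 1$, and let $\varepsilon$ be the total affinity between them. The part of the loss that depends on $R$ is about $\varepsilon \log R^2 + 2m^2/(ZR^2)$. It is smallest when
$$\varepsilon = \frac{2m^2}{ZR^2}.$$
This is exactly the value of $R$ at which the clustering problem above is indifferent between merging and separating the groups.

\subsection{Manifolds.}
Here $Z$ will turn out to be of order $nk$. Cutting a $d$-dimensional manifold into cubes of side $th$ severs a fraction $1/t$ of the affinity and leaves $kt^d$ points in each cube. The clustering cost is $1/t + t^d/R^2$, which is optimal for $R = t^{(d+1)/2}$. So a disc of radius $R$ in the plot should hold $kR^{2d/(d+1)}$ points. A line should then have a plot of size $n/k$ and dimension 1, and the swiss roll a plot of size $(n/k)^{3/4}$ and dimension $4/3$.

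\section{t-SNE: Notation and the main results}\label{sec:main}

\subsection{t-SNE}
Pairs $(i,j)$ are always ordered and have $i \neq j$. We write $a \lesssim b$ if $a \leq Cb$, and $a \asymp b$ if $a \lesssim b \lesssim a$. Constants are absolute except in \S\ref{subsec:manifolds} and \S\ref{sec:scaling}.

The input is any collection of numbers $p_{ij} = p_{ji} \geq 0$ with $\sum p_{ij} = 1$. For a configuration $\Y = (y_1, \dots, y_n)$ in $\R^2$ put
$$ r_{ij} = |y_i - y_j|, \qquad w(r) = \frac{1}{1+r^2}, \qquad Z = \sum w(r_{ij}), \qquad q_{ij} = \frac{w(r_{ij})}{Z}.$$
The t-SNE loss is
\begin{equation}\label{eq:loss}
\KL(\Y) = \sum p_{ij} \log \frac{p_{ij}}{q_{ij}} = \sum p_{ij}\log p_{ij} + \sum p_{ij} \log (1 + r_{ij}^2) + \log Z.
\end{equation}
We also use the three quantities
$$ \eta = \KL(\Y) - \inf \KL, \qquad \kappa = Z \max p_{ij}, \qquad N(R) = \#\{(i,j): r_{ij} \leq R\}.$$
Minimizers are the configurations with $\eta = 0$. The closed disc of radius $s$ about $y$ is $B(y,s)$, and $\#B(y,s)$ is the number of indices $j$ with $y_j \in B(y,s)$.

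Given a partition $\Pi$ of $\{1, \dots, n\}$, write $i \sim j$ if $i$ and $j$ are in the same cluster. Define
$$ \cut(\Pi) = \sum_{i \not\sim j} p_{ij}, \qquad \pairs(\Pi) = \#\{(i,j) : i \sim j\},$$
and
$$ H_R(\Pi) = \cut(\Pi) + \frac{\pairs(\Pi)}{ZR^2}, \qquad \OPT(R) = \min_{\Pi} H_R(\Pi).$$

\subsection{Reading clusters off the plot}
Fix $R \geq 2$. We cut the plot along random circles that avoid its crowded spots.

\textit{1. Cores.} Let $m_i = \#B(y_i,R)$, and let $\rho_i$ be the largest $s \in [0,R]$ with
$$ \#B(y_i,s) \geq 100\, m_i \, \frac{s}{R}.$$
We call $B(y_i,\rho_i)$ the core of $i$.

\textit{2. Circles.} Draw one circle about each point of the lattice $(R/8)\mathbb{Z}^2$. Choose its radius uniformly among those in $[R/8,R/4]$ for which the circle misses all cores. Lemma \ref{lem:circles} shows that this is possible.

\textit{3. Clusters.} Put two points in the same cluster if no circle separates them. This defines a random partition $\Pi_R$, which depends only on $\Y$ and $R$.

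\subsection{Main result}

\begin{thm}\label{thm:main}
Let the affinities and the configuration $\Y$ be arbitrary. For every $R \geq 2$, with $L = \log(nR)$,
\begin{equation}\label{eq:main1}
\sum_{r_{ij} > R} p_{ij} \lesssim L^4 (\OPT(R) + \eta), \qquad \frac{N(R)}{ZR^2} \lesssim L\, (\OPT(R) + \eta),
\end{equation}
and
\begin{equation}\label{eq:main2}
\E\, H_R(\Pi_R) \lesssim L^4 (\OPT(R) + \eta) + \min \left\{ \frac{1}{R},\ \kappa L\, (\OPT(R) + \eta) \right\}.
\end{equation}
In particular, every minimizer satisfies $\E\, H_R(\Pi_R) \lesssim (L^4 + \kappa L) \OPT(R)$ for all $R \geq 2$.
\end{thm}

\textit{Remarks.}
\begin{enumerate}
\item Suppose an optimal plot consists of groups of diameter at most $R$ that are more than $R$ apart. By \eqref{eq:main1}, these groups form a partition of cost $\lesssim L^4 \OPT(R)$, with no further error.
\item The last term in \eqref{eq:main2} comes from pairs with $r_{ij} < 1$, for which the attraction is quadratic and not logarithmic. For the manifold data below, $\kappa \asymp 1$. For the standard affinities with perplexity $k$ we always have $\kappa \leq 2k\, e^{\KL(\Y)}$. This follows from \eqref{eq:loss}, since $p_{ij} \leq 1/n$ and the entropy of $(p_{ij})$ is at most $\log(2nk)$.
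\end{enumerate}

The theorem contains a recovery guarantee. Let $\Pi$ be a partition with $\nu = \pairs(\Pi) > 0$ and $\varepsilon = \cut(\Pi) > 0$. Suppose that, for some $\phi > 0$, every cluster $A$ satisfies
$$ \sum_{i \in S,\ j \in A \setminus S} p_{ij} \geq \phi\, |S|\, |A \setminus S| \qquad \mbox{for all } S \subset A.$$
Put $R_{\rm in}^2 = 1/(Z\phi)$ and $R_{\rm out}^2 = \nu/(Z \varepsilon)$.

\begin{cor}
If $\Y$ is a minimizer and $2 \leq R \leq R_{\rm out}$, then
\begin{align*}
\frac{1}{\nu}\, \#\{i \sim j : r_{ij} > R\} &\lesssim L^4 \frac{R_{\rm in}^2}{R^2} + \min \left\{ \frac{1}{\phi \nu R},\ \kappa L \frac{R_{\rm in}^2}{R^2} \right\}, \\
\frac{1}{\nu}\, \#\{i \not\sim j : r_{ij} \leq R\} &\lesssim L \frac{R^2}{R_{\rm out}^2} + \frac{1}{\nu}.
\end{align*}
\end{cor}

For clusters of equal size and affinities with equal row sums, $R_{\rm out}^2/R_{\rm in}^2 = \phi\nu/\varepsilon$ is, for the best $\phi$, comparable to the ratio of inner to outer conductance. When $\kappa$ is bounded and $\nu$ is large, a ratio much larger than $L^5$ leaves room for an $R$ at which both errors are small.

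\subsection{The scaling law}\label{subsec:manifolds}
We now turn to data without clusters and make three assumptions.\\

\textit{1. The manifold.} The set $\mathcal{M} \subset \R^D$ has diameter 1. It is either a smooth, compact, connected $d$-dimensional submanifold without boundary, or a bi-Lipschitz image of a convex body in $\R^d$. Examples are the sphere, the cube and the swiss roll.\\

\textit{2. The sample.} There are $A_0, k_0 \geq 1$ such that the points $x_1, \dots, x_n \in \mathcal{M}$ satisfy
$$ A_0^{-1} n s^d \leq \#\{j : |x_j - x| \leq s\} \leq A_0\, n s^d \qquad \mbox{for } x \in \mathcal{M}, \quad (k_0/n)^{1/d} \leq s \leq 1.$$
Grids and nets have $k_0 \asymp 1$. Independent samples from a density bounded above and below have $k_0 \asymp \log n$ with high probability, by Chernoff's inequality and a union bound.\\

\textit{3. The affinities.} These are the standard ones,
$$ p_{j|i} = \frac{\exp(-|x_i - x_j|^2/2\sigma_i^2)}{\sum_{l \neq i} \exp(-|x_i - x_l|^2/2\sigma_i^2)}, \qquad p_{ij} = \frac{p_{j|i} + p_{i|j}}{2n},$$
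where $\sigma_i$ is chosen so that $p_{\cdot|i}$ has entropy $\log k$. The perplexity $k$ satisfies $C_0 k_0 \leq k \leq n/C_0$ for a sufficiently large constant $C_0$.\\

Here all constants, including $C_0$, depend only on $\mathcal{M}$ and $A_0$. Put
$$ h = \left(\frac{k}{n}\right)^{1/d}, \qquad \beta = \frac{2}{d+1}, \qquad R_* = h^{-1/\beta} = \left( \frac{n}{k} \right)^{\frac{d+1}{2d}}.$$

\begin{thm}\label{thm:scaling}
Minimizers exist. Every minimizer has $Z \asymp nk$ and the following properties.
\begin{enumerate}
\item[(a)] Let $1 \leq t \leq 1/h$, and choose $(i,j)$ uniformly among the pairs with $|x_i - x_j| \leq th$. For all $R \geq 2$,
$$ \PP(r_{ij} > R) \lesssim (\log R)^4\, \frac{t}{R^{\beta}} \qquad \mbox{and} \qquad \PP(r_{ij} \leq R) \lesssim (\log R) \left( \frac{R^\beta}{t} \right)^d.$$
\item[(b)] There is a constant $C$ such that, for $C \leq R \leq R_* (\log R_*)^{-C}$,
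$$ (\log R)^{-4d}\, R^{\frac{2d}{d+1}} \lesssim \frac{N(R)}{nk} \lesssim (\log R)\, R^{\frac{2d}{d+1}}.$$
\item[(c)] If $d \geq 2$, then in the same range
$$ (\log R)^{-13} R^{-\frac{2}{d+1}} \lesssim \sum_{r_{ij} > R} p_{ij} \lesssim (\log R)^4 R^{-\frac{2}{d+1}}.$$
\end{enumerate}
\end{thm}

\textit{Remarks.}
\begin{enumerate}
\item Part (a) says that $r_{ij} = t^{(d+1)/2} (\log t)^{O(1)}$ with probability $1 - O(1/\log t)$ for large $t$, uniformly in $n$ and $k$. With $t = 1/h$, almost all distances in the plot equal $R_*$ up to powers of $\log R_*$.
\item For $d \geq 2$, the size $R_* = h^{-(d+1)/2}$ is polynomially larger than the scale $h^{-1}$ from which the analysis of smooth maps in \cite{CHMP} starts. An exponent above 1 is compatible with the triangle inequality only because a few neighbors are drawn very far apart. Part (c) counts these tears.
\item The proof of (a) applies to every stationary point with $\eta \leq R^{-\beta}$.
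\end{enumerate}

\section{A connection to modularity clustering}\label{sec:modularity}
The functional $H_R$ is the constant Potts model of Traag, Van Dooren \& Nesterov \cite{TDN}; see also the LambdaCC objective of Veldt, Gleich \& Wirth \cite{VGW}. If the rows of $(p_{ij})$ have equal sums, then the modularity \cite{NG} at resolution $\gamma$ \cite{RB} is
$$ \sum_{i \sim j} p_{ij} - \gamma \sum_{A \in \Pi} \frac{|A|^2}{n^2} = 1 - \frac{\gamma}{n} - H_R(\Pi), \qquad \mbox{where} \quad \gamma = \frac{n^2}{ZR^2}.$$
This converts lengths in the plot to resolutions, using a number $Z$ that t-SNE computes anyway. Our approximation guarantee is for the minimization form $H_R$, so it is informative when $\OPT(R)$ is small. Linderman \& Steinerberger \cite{LS} raised the concern that t-SNE and spectral clustering may not be independent checks of each other. Theorem \ref{thm:main} raises the same concern for t-SNE and modularity, because the agreement holds whether or not the data have real clusters.

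The closest earlier work is that of Noack \cite{N}. He observed that modularity is a power-law attraction-repulsion energy restricted to the vertices of a simplex, and that the optimal distance between two clusters is a power of the density of edges between them, as in \S\ref{sec:examples}. His identity needs a dimension that grows with the number of clusters, and it does not bound the quality of a partition extracted from an optimal layout. Theorem \ref{thm:main} gives such a bound, in the plane and at all scales.

\begin{quote}
\textbf{Open problem.} Does Theorem \ref{thm:scaling} hold without logarithms, and do the rescaled minimizers $\Y/R_*$ converge to a random fractal? Up to which scale does gradient descent reproduce the power law?
\end{quote}

\section{Ingredients for the proof: Cutting and folding the plane}\label{sec:folding}
We use the Vitali lemma in the following form. Every finite family of closed discs has a disjoint subfamily such that each disc of the family lies in the threefold enlargement of a disc of the subfamily.

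\subsection{Cutting along circles}
Partitions by random balls are a standard tool \cite{CCGGP}, and the definition of the cores is modeled on Cartan's covering lemma \cite{C}. Call a pair $(i,j)$ \emph{loose} if $\rho_i < r_{ij} \leq R$. By the definition of $\rho_i$, a loose pair satisfies
\begin{equation}\label{eq:loose}
\#B(y_i,s) < 100\, m_i\, \frac{s}{R} \qquad \mbox{for all } r_{ij} \leq s \leq R.
\end{equation}

\begin{lemma}[Random circles]\label{lem:circles}
The partition $\Pi_R$ is well defined, and its clusters have diameter at most $R/2$. A pair with $r_{ij} \leq R$ is separated with probability $\lesssim r_{ij}/R$ if it is loose, and is never separated otherwise.
\end{lemma}

\begin{proof}
We have $\rho_i \leq R\, \#B(y_i,\rho_i)/(100 m_i) \leq R/100$. Fix a lattice point $c$. If the core of $i$ meets $B(c,R/4)$, then it lies in $B(c,R/2)$, and $m_i \geq \#B(c,R/2)$. Hence any disjoint family of such cores has total radius at most $R/100$. By the Vitali lemma, the forbidden radii have measure at most $6R/100$. The admissible radii therefore have measure at least $R/16$.

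Every point is at distance less than $R/8$ from a lattice point, so it lies inside some circle. This bounds the diameters. No circle separates $y_i$ from a point of its core. Finally, only $O(1)$ circles can separate a given pair, and each does so with probability at most $16 r_{ij}/R$.
\end{proof}

\subsection{One fold}
To \emph{fold} along a line means to reflect all points on one side of it. This increases no distance, and it preserves the distance of every pair that the line does not separate. We give the lines $\{x : x \cdot (\cos\theta, \sin\theta) = u\}$, $0 \leq \theta < \pi$, the Crofton measure $d\theta\, du$, which is invariant under isometries. The lines meeting a disc of radius $s$ have measure $2\pi s$.

\begin{lemma}[One fold]\label{lem:onefold}
Let two points be at distance $r > 0$, and let $r_\ell$ be their distance after folding along $\ell$.
\begin{enumerate}
\item[(i)] The lines with $r_\ell \leq r/2$ have measure at least $r/3$.
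\item[(ii)] For every $\sigma > 0$,
$$ \int \left( \frac{1}{\sigma + r_\ell} - \frac{1}{\sigma + r} \right) d\ell \leq 4 \qquad \mbox{and} \qquad \int \big( w(r_\ell) - w(r) \big)\, d\ell \leq \frac{2\log(1+r^2)}{r}.$$
\item[(iii)] For any $z,z'$, the lines meeting both $B(z,r)$ and $B(z',s)$ have measure at most $6\pi rs/(r + |z-z'|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a line that crosses the segment between the two points at relative position $\lambda \in (0,1)$, and whose normal makes an angle $\theta \in (-\pi/2, \pi/2)$ with the segment. Put $a = \sin\theta$ and $b = 1 - 2\lambda$. The measure becomes $r \cos\theta\, d\theta\, d\lambda = (r/2)\, da\, db$, and
$$ r_\ell = rX, \qquad X^2 = a^2 + (1-a^2) b^2.$$
So the separating lines have measure $2r$, and among them $(a,b)$ is uniform on $(-1,1)^2$. From $X^2 \leq a^2 + b^2$ we get $\PP(X \leq 1/2) \geq \pi/16$, which gives (i). From $X \geq \max(|a|,|b|)$ we get $\PP(X \leq x) \leq x^2$. Therefore
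$$ \E \frac{1}{\sigma + rX} \leq \int_0^1 \frac{2x\, dx}{rx} = \frac{2}{r}, \qquad \E\, w(rX) \leq \int_0^1 \frac{2x\, dx}{1 + r^2x^2} = \frac{\log(1+r^2)}{r^2},$$
and (ii) follows.

For (iii), let $\delta = |z - z'|$. In each direction, the offsets of lines meeting both discs have measure at most $2\min(r,s)$. The directions in which such lines exist have measure at most $\pi \min(1, (r+s)/\delta)$. The product is at most $2\pi rs \min(1/r, 2/\delta) \leq 6\pi rs/(r + \delta)$.
\end{proof}

\subsection{Many folds}
The next lemma is the heart of the argument. It shortens a configuration while adding very little repulsion. Crowded spots would be expensive to fold, so we protect them. Let $c_0 = 10^{-4}$.

\begin{lemma}[Folding lemma]\label{lem:folding}
Let $R \geq 2$ and $y_1, \dots, y_m \in \R^2$. Let $B(y_l,s_l)$, $l \in I$, be a possibly empty family of `protected' discs centered at some of these points, with $\sum_{l \in I} s_l \leq c_0 R$. Then there are random points $z_1, \dots, z_m$ whose distances $r'_{ij} = |z_i - z_j|$ have the following properties.
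\begin{enumerate}
\item[(a)] We always have $r'_{ij} \leq r_{ij}$, and all $z_i$ lie in one disc of radius $R^3$.
\item[(b)] For every pair,
$$ \E\, w(r'_{ij}) - w(r_{ij}) \lesssim \frac{\log R}{R^2} + \frac{\log R}{R\,(1 + r_{ij})}.$$
The second term can be omitted if $y_i$ and $y_j$ lie in a common protected disc.
\item[(c)] If $r_{ij} > 0$ and $\sum_{l \in I} s_l/(r_{ij} + r_{il}) \leq c_0$, then $\PP(r'_{ij} \leq r_{ij}/2) \gtrsim \min(1, r_{ij}/R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $T$ such that $TR/(2\pi)$ exceeds the diameter of the points. Start with $z_i = y_i$ and repeat the following step $T$ times. Pick a line uniformly among those meeting $B(z_1, TR/(2\pi))$. If it misses all the discs $B(z_l,s_l)$, $l \in I$, fold along it; otherwise do nothing.

Write $r_{ij}(\tau)$ for the distances after $\tau$ steps. They are nonincreasing in $\tau$. Hence every line that separates two points is available at every step, with probability density $1/(TR)$. Also, a point within distance $s_l$ of $z_l$ stays so, and two points in a common protected disc keep their distance.

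\textit{Repulsion.} Summing Lemma \ref{lem:onefold}(ii) over the steps gives
\begin{equation}\label{eq:potential}
\E\, \frac{1}{\sigma + r_{ij}(\tau)} \leq \frac{1}{\sigma + r_{ij}} + \frac{4}{R} \qquad \mbox{for } \sigma > 0, \quad 0 \leq \tau \leq T.
\end{equation}
The function $\log(1+r^2)/r$ is decreasing for $r \geq 2$, so for all $r > 0$
$$ \frac{\log(1+r^2)}{r} \lesssim (\log R) \left( \frac{1}{1+r} + \frac{1}{R} \right).$$
By Lemma \ref{lem:onefold}(ii) and \eqref{eq:potential} with $\sigma = 1$, it follows that
\begin{equation}\label{eq:repulsion}
\E\, w(r_{ij}(T)) - w(r_{ij}) \lesssim \sum_{\tau < T} \frac{\log R}{TR} \left( \E\, \frac{1}{1 + r_{ij}(\tau)} + \frac{1}{R} \right) \lesssim \frac{\log R}{R} \left( \frac{1}{1 + r_{ij}} + \frac{1}{R} \right).
\end{equation}

\textit{Halving.} Let $(i,j)$ be as in (c). Write $r = r_{ij}$ and $g_\tau = \PP(r_{ij}(\tau) \leq r/2)$, which is nondecreasing in $\tau$. While $r_{ij}(\tau) > r/2$, the lines that would at least halve the current distance have measure at least $r/6$, and all of them meet $B(z_i,r)$. We subtract the forbidden ones using Lemma \ref{lem:onefold}(iii), and apply \eqref{eq:potential} with $\sigma = r$:
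$$ g_{\tau+1} - g_\tau \geq \frac{1}{TR} \left( \frac{r}{6} (1 - g_\tau) - 6\pi r\, \E \sum_{l \in I} \frac{s_l}{r + r_{il}(\tau)} \right) \geq \frac{r}{TR} \left( \frac{1 - g_T}{6} - 30 \pi c_0 \right).$$
Since $30\pi c_0 < 1/24$, either $g_T \geq 1/2$ or $g_T \geq r/(24R)$.

\textit{Size.} Fix any pair and let $u_\tau = \E\, r_{ij}(\tau)$. The forbidden lines have measure at most $2\pi c_0 R \leq R/12$. So if the current distance $r$ is at least $R$, the permitted halving lines have measure at least $r/4$. Whatever the value of $r$, its expected decrease in the next step is thus at least $(r^2 - R^2)/(8TR)$. Suppose $u_T \geq 2R$. Then Jensen's inequality gives $u_\tau - u_{\tau+1} \geq u_\tau^2/(16TR)$ for all $\tau < T$, and hence $1/u_{\tau+1} - 1/u_\tau \geq 1/(16TR)$. We conclude that $u_T \leq 16R$ in all cases.

To finish, apply the nearest-point projection onto $B(z_1,R^3)$. It increases no distance, so (a) and (c) hold. By Markov's inequality it moves a given point with probability at most $16/R^2$. It therefore adds at most $32/R^2$ to $\E\, w(r'_{ij})$, and (b) follows from \eqref{eq:repulsion}.
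\end{proof}

\section{Proof of the main result}\label{sec:proof}
Given a partition, we build a competitor for $\Y$ by folding each cluster separately and then moving the clusters far apart. Comparison with a clustered configuration appears in \cite{SS}, and cutting constructions appear in \cite{CHMP}. What matters here is that the competitor keeps the unknown fine structure of $\Y$, so that the bulk of the loss cancels. Moving the clusters apart shows that the plot is not too crowded. Folding shows that it is not too spread out.

We encode the partition and the new positions of its clusters by integer labels.

\begin{prop}
Let $R \geq 2$ and $v_1, \dots, v_n \in \mathbb{Z}$. Write $i \sim j$ if $v_i = v_j$, and put
$$ \Delta = \sum p_{ij} \log\big(1 + R|v_i - v_j|\big) + \frac{1}{ZR^2} \sum w(v_i - v_j) + \eta.$$
Then
\begin{align}
\sum_{i \not\sim j} q_{ij} + \frac{N(2R)}{ZR^2} &\lesssim \Delta, \label{eq:P1} \\
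\sum_{r_{ij} > R} p_{ij} &\lesssim (\log R)^3 \Delta, \label{eq:P2} \\
\E \cut(\Pi_R) &\lesssim (\log R)^3 \Delta + \min\{1/R,\ \kappa \Delta\}. \label{eq:P3}
\end{align}
\end{prop}

\begin{proof}
Let $\Pi$ be the partition defined by the labels, and note that $H_R(\Pi) \leq \Delta$.

\textit{Step 1: the competitor.} Let $\Y'$ be any configuration, with distances $r'_{ij}$. We have $\KL(\Y') \geq \KL(\Y) - \eta$. By \eqref{eq:loss} and $\log x \leq x - 1$, this gives
$$ \sum p_{ij} \log \frac{1 + r_{ij}^2}{1 + r_{ij}'^2} \leq \frac{1}{Z} \sum \big( w(r'_{ij}) - w(r_{ij}) \big) + \eta.$$
Suppose that each cluster has been rearranged at random, without increasing any of its internal distances, so that it lies in a disc of radius $S = R^{12}$. Translate the disc of the cluster with label $v$ to have center $(3Sv,0)$, and call the result $\Y'$. For $i \not\sim j$ we then have $S|v_i - v_j| \leq r'_{ij} \leq 5S|v_i - v_j|$, and so
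$$ \log(1 + r_{ij}'^2) \lesssim \log(1 + R|v_i - v_j|), \qquad w(r'_{ij}) \lesssim \frac{w(v_i - v_j)}{R^2}.$$
Inserting these bounds and taking expectations, we obtain
\begin{equation}\label{eq:compare}
\sum_{i \sim j} p_{ij}\, \E \log \frac{1 + r_{ij}^2}{1 + r_{ij}'^2} + \sum_{i \not\sim j} q_{ij} \lesssim \frac{1}{Z} \sum_{i \sim j} \big( \E\, w(r'_{ij}) - w(r_{ij}) \big) + \Delta.
\end{equation}
Every term in this inequality is nonnegative.

\textit{Step 2: the plot is not too crowded.} Apply Lemma \ref{lem:folding} to each cluster, with $R^4$ in place of $R$ and no protected discs. Each summand on the right of \eqref{eq:compare} is $\lesssim (\log R)/R^4 \lesssim 1/R^2$. Hence $\sum_{i \not\sim j} q_{ij} \lesssim \Delta$. A pair with $r_{ij} \leq 2R$ has $q_{ij} \geq 1/(5ZR^2)$, so
$$ \frac{N(2R)}{ZR^2} \leq \frac{\pairs(\Pi)}{ZR^2} + 5 \sum_{i \not\sim j} q_{ij} \lesssim \Delta.$$
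This proves \eqref{eq:P1}.

\textit{Step 3: the protected discs.} We start again from $\Y$, and this time we fold at scale $R$. Let $\theta = 1/(K \log R)$, where $K$ is a large absolute constant. Fix a cluster $A$ with $|A| \geq 2$. For $l \in A$ put
$$ M_l = \#B(y_l,2R), \qquad \Lambda_l = \frac{M_l + |A|}{\theta R}, \qquad n_l(s) = \#\{j \in A : y_j \in B(y_l,s)\},$$
and let $a_l$ be the largest $s \geq 0$ with $n_l(s) \geq \Lambda_l s$. Apply the Vitali lemma to the discs $B(y_l,a_l)$, and let $I \subset A$ index the disjoint subfamily. Since $a_l \leq n_l(a_l)/\Lambda_l$, disjointness gives
\begin{equation}\label{eq:total}
\sum_{l \in I} a_l \leq \theta R.
\end{equation}
For large $K$ we may therefore apply Lemma \ref{lem:folding} to $A$ with the protected discs $B(y_l,3a_l)$, $l \in I$.

\textit{Step 4: the gain.} Let $\mathcal{G}$ be the set of pairs that either have $r_{ij} > R$, or are loose and have $r_{ij} \geq 1$. Let $(i,j) \in \mathcal{G}$ with $i,j \in A$. We claim that
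\begin{equation}\label{eq:claim}
\sum_{l \in I_s} a_l \leq 200\, \theta \min(s,R) \qquad \mbox{for all } s \geq r_{ij}, \quad \mbox{where } I_s = \{l \in I : r_{il} \leq s\}.
\end{equation}
For $s \geq R/2$ this follows from \eqref{eq:total}. Let $r_{ij} \leq s < R/2$, so that the pair is loose. Let $s'$ be the largest of $s$ and the numbers $a_l$, $l \in I_s$; then $s' \leq R/2$. For $l \in I_s$ we have $M_l \geq m_i$, and the disjoint discs $B(y_l,a_l)$ lie in $B(y_i,2s')$. By \eqref{eq:loose},
$$ \sum_{l \in I_s} a_l \leq \frac{\theta R}{m_i}\, \#B(y_i,2s') \leq 200\, \theta s'.$$
As $200\,\theta < 1$, none of these $a_l$ equals $s'$. Hence $s' = s$, which proves \eqref{eq:claim}.

We sum \eqref{eq:claim} over the dyadic scales $s = 2^a r_{ij}$ and use $r_{ij} \geq 1$:
$$ \sum_{l \in I} \frac{3a_l}{r_{ij} + r_{il}} \lesssim \theta \sum_{a \geq 0} \min \left( 1, \frac{R}{2^a r_{ij}} \right) \lesssim \theta \log R = \frac{1}{K}.$$
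Fix $K$ so that the left side is at most $c_0$. Then Lemma \ref{lem:folding}(c) applies. If $r \geq 1$ and $r' \leq r/2$, then $(1+r^2)/(1+r'^2) \geq 8/5$. Thus
\begin{equation}\label{eq:gain}
\E \log \frac{1 + r_{ij}^2}{1 + r_{ij}'^2} \gtrsim \min\left(1, \frac{r_{ij}}{R}\right) \qquad \mbox{for } (i,j) \in \mathcal{G}, \quad i \sim j.
\end{equation}

\textit{Step 5: the cost.} Fix $l \in A$. If $j \in A$ and $r_{lj} \leq a_l$, then $y_l$ and $y_j$ lie in a common protected disc. Among the remaining $j \in A$, the number with $r_{lj} \leq s$ is at most $\min(\Lambda_l s, |A|) \leq \Lambda_l \min(s,R)$, by the maximality of $a_l$. A dyadic decomposition shows that the sum of $1/(1 + r_{lj})$ over these $j$ is $\lesssim \Lambda_l \log R$. By Lemma \ref{lem:folding}(b),
$$ \sum_{j \in A \setminus \{l\}} \big( \E\, w(r'_{lj}) - w(r_{lj}) \big) \lesssim \frac{|A| \log R}{R^2} + \frac{\Lambda_l (\log R)^2}{R} \lesssim (\log R)^3\, \frac{M_l + |A|}{R^2}.$$
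Now $M_l + |A| \leq (M_l - 1) + 3(|A| - 1)$, and the sum of this over all points of all clusters with $|A| \geq 2$ is at most $N(2R) + 3\pairs(\Pi)$. By \eqref{eq:P1}, the right side of \eqref{eq:compare} is therefore $\lesssim (\log R)^3 \Delta$. Together with \eqref{eq:gain} and $\cut(\Pi) \leq \Delta$, this gives
\begin{equation}\label{eq:G}
\sum_{(i,j) \in \mathcal{G}} p_{ij} \min\left(1, \frac{r_{ij}}{R}\right) \lesssim (\log R)^3 \Delta,
\end{equation}
which contains \eqref{eq:P2}.

\textit{Step 6: short pairs.} By Lemma \ref{lem:circles}, $\E \cut(\Pi_R)$ is bounded by a constant times the sum of the left side of \eqref{eq:G} and
$$ \frac{1}{R} \sum_{(i,j)\ {\rm loose},\ r_{ij} < 1} p_{ij}.$$
This last quantity is at most $1/R$. Moreover, if $i$ occurs as a first index in it, then $m_i \geq 2$, and by \eqref{eq:loose} with $s = 1$ it occurs at most $100 m_i/R \leq 200(m_i - 1)/R$ times. So the quantity is also at most $200 N(R) R^{-2} \max p_{ij}$, which is $\lesssim \kappa \Delta$ by \eqref{eq:P1}. This proves \eqref{eq:P3}.
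\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:circles}, $\pairs(\Pi_R) \leq N(R)$. Let $\Pi$ attain $\OPT(R)$. If $\Pi$ consists of singletons, then $\OPT(R) = 1$, and the theorem follows from $\sum p_{ij} = 1$ and $N(R) \leq 5ZR^2$. Otherwise, give the clusters the labels $n, 2n, 3n, \dots$ Then $n \leq |v_i - v_j| \leq n^2$ for $i \not\sim j$, so
$$ \Delta \lesssim L \cut(\Pi) + \frac{\pairs(\Pi) + 1}{ZR^2} + \eta \lesssim L\, (\OPT(R) + \eta).$$
The Proposition now gives \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of the Corollary]
For $R \leq R_{\rm out}$ we have $\OPT(R) \leq \varepsilon + \nu/(ZR^2) \leq 2\phi\nu R_{\rm in}^2/R^2$. Apply the hypothesis on $\Pi$ to the intersections of its clusters with those of $\Pi_R$. Since $\Pi_R$ separates all pairs with $r_{ij} > R$, we get
$$ \cut(\Pi_R) \geq \phi\, \#\{i \sim j : r_{ij} > R\}.$$
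The first estimate now follows from \eqref{eq:main2}.

For the second, label the clusters of $\Pi$ by $n, 2n, \dots$ and use \eqref{eq:P1} with $nR$ in place of $R$. This gives $\sum_{i \not\sim j} q_{ij} \lesssim L\varepsilon + 1/(ZR^2)$. Each pair with $r_{ij} \leq R$ has $q_{ij} \geq 1/(5ZR^2)$, so the number of such pairs with $i \not\sim j$ is $\lesssim LZR^2\varepsilon + 1$.
\end{proof}

\section{Proof of the scaling law}\label{sec:scaling}
We work in the setting of \S\ref{subsec:manifolds}. To apply the Proposition we need good labels and the size of $Z$. To interpret its conclusion we need to pass from neighbors to distant pairs. The implied constants below do not change when $C_0$ is increased. The sampling assumption gives
\begin{equation}\label{eq:count}
\#\{(i,j) : |x_i - x_j| \leq th\} \asymp nk\, t^d \qquad \mbox{for } 1 \leq t \leq 1/h,
\end{equation}
and the upper bound holds for all $t \geq 1$.

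\begin{lemma}[Affinities]\label{lem:affinities}
We have $p_{ij} \lesssim 1/(nk)$ for all pairs, and $p_{ij} \gtrsim 1/(nk)$ if $|x_i - x_j| \leq 3h$. Moreover, $\sum p_{ij} |x_i - x_j| \lesssim h$.
\end{lemma}

\begin{proof}
Let $\sigma \leq 1$ and $n\sigma^d \geq 2A_0k_0$. Summing over shells of width $\sigma$ about $x_i$ gives
$$ n\sigma^d \lesssim \sum_{j \neq i} e^{-|x_i - x_j|^2/2\sigma^2} \leq \sum_{j \neq i} \left( 1 + \frac{|x_i - x_j|^2}{\sigma^2} \right) e^{-|x_i - x_j|^2/2\sigma^2} \lesssim n \sigma^d.$$
So at bandwidth $\sigma$ the entropy of $p_{\cdot|i}$ is $\log(n\sigma^d) + O(1)$. The entropy is nondecreasing in $\sigma$. For large $C_0$ it follows that $\sigma_i$ lies in the range just considered and that $\sigma_i \asymp h$. The three claims follow from the display with $\sigma = \sigma_i$.
\end{proof}

\begin{lemma}[Cantor labels]\label{lem:labels}
For every $t \geq 1$ there are $v_1, \dots, v_n \in \mathbb{Z}$ with
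$$ \sum p_{ij} \log(1 + |v_i - v_j|) \lesssim \frac{1}{t} \qquad \mbox{and} \qquad \sum w(v_i - v_j) \lesssim nk\, t^d.$$
\end{lemma}

\begin{proof}
Let $J \geq 0$ be the least integer with $2^J th \geq 1$. Take nested dyadic grids in $\R^D$ with side lengths $2^a th$, $0 \leq a \leq J$, and translate them by a common uniform shift in $[0,2^J th)^D$. Let $\xi_a(i) \in \{0, \dots, 2^D - 1\}$ encode the parities of the integer coordinates of the level-$a$ cube containing $x_i$. With $b = 2^{D+1}$, put
$$ v_i = \sum_{a=0}^{J} b^a \xi_a(i).$$
Suppose $a$ is the highest level that separates $x_i$ and $x_j$. Their level-$a$ cubes are distinct and have coordinates differing by at most 1. So the digits differ at level $a$ and agree above it, which gives $b^a/2 \leq |v_i - v_j| \leq b^{a+1}$. Also $|x_i - x_j| \lesssim 2^a th$. Pairs that no level separates have $|x_i - x_j| \lesssim th$. By \eqref{eq:count}, for every shift,
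$$ \sum w(v_i - v_j) \lesssim nk\, t^d \sum_{a \geq 0} 2^{ad} b^{-2a} \lesssim nk\, t^d.$$
Next, $\log(1 + |v_i - v_j|)$ is at most a constant times the number of levels that separate the pair. The expectation of this number is $\lesssim \sum_a |x_i - x_j|/(2^a th)$. By Lemma \ref{lem:affinities}, the first inequality holds on average, and hence for some shift.
\end{proof}

\begin{lemma}[Normalization]\label{lem:Z}
Minimizers exist, and every stationary point with $\eta \leq 1$ has $Z \asymp nk$.
\end{lemma}

\begin{proof}
Take the labels of Lemma \ref{lem:labels} with $t = 1$ and insert the points $(v_i,0)$ into \eqref{eq:loss}. Since $p_{ij} \lesssim 1/(nk)$, this shows that $\inf \KL \lesssim 1$. A direct computation gives
$$ \frac{d}{d\lambda} \KL(\lambda \Y) \Big|_{\lambda = 1} = 2Z \left( \sum q_{ij}^2 - \sum p_{ij} q_{ij} \right).$$
We prove $Z \asymp nk$ for every $\Y$ with $\eta \leq 1$ for which this derivative is at most 0. Such a $\Y$ satisfies
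\begin{equation}\label{eq:q2}
\sum q_{ij}^2 \leq \max p_{ij} \lesssim \frac{1}{nk}.
\end{equation}

Write $\KL(\Y) = \sum p_{ij}\, \psi(q_{ij}/p_{ij})$, where $\psi(u) = u - 1 - \log u \geq 0$. There are $\asymp nk$ pairs with $|x_i - x_j| \leq h$, and they have $p_{ij} \asymp 1/(nk)$. Since $\KL(\Y) \lesssim 1$, at least half of them have $\psi(q_{ij}/p_{ij}) \lesssim 1$, and therefore $q_{ij} \gtrsim 1/(nk)$. Thus there is a $\rho$ with $\rho^2 \asymp nk/Z$ such that $1 + r_{ij}^2 \leq \rho^2$ for $\gtrsim nk$ pairs. In particular $\rho \geq 1$, so $Z \lesssim nk$.

Let $0 < \theta < 1$. Tile the plane by squares of diameter $\theta\rho$, and let $n_Q$ be the number of points in the square $Q$. Each square is within distance $\rho$ of $O(\theta^{-2})$ squares. Using $2n_Q n_{Q'} \leq n_Q^2 + n_{Q'}^2$, we get
$$ nk \lesssim N(\rho) \lesssim \theta^{-2} \sum_Q n_Q^2 \leq \theta^{-2} \big(N(\theta\rho) + n\big).$$
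If $k$ is large in terms of $\theta$, this gives $N(\theta\rho) \gtrsim \theta^2 nk$. Suppose that $\theta\rho \geq 1$. Then each pair counted by $N(\theta\rho)$ has $q_{ij} \geq 1/(2Z\theta^2\rho^2) \gtrsim 1/(\theta^2 nk)$, so $\sum q_{ij}^2 \gtrsim 1/(\theta^2 nk)$. Fix $\theta$ so small that this contradicts \eqref{eq:q2}, and then take $C_0$ large. We conclude that $\rho < 1/\theta$, that is, $Z \gtrsim nk$.

For existence, take a minimizing sequence and replace each term $\Y$ by the best of its dilates $\lambda\Y$, $0 \leq \lambda \leq 1$. The derivative above is then at most 0, so $Z$ is bounded below along the sequence. All $p_{ij}$ are positive, so \eqref{eq:loss} shows that the distances are bounded. After translations, a subsequence converges to a minimizer.
\end{proof}

The last lemma is a pseudo-Poincar\'e inequality, proved by the usual method of averaging over paths (compare \cite{CSC}).

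\begin{lemma}[From neighbors to distant pairs]\label{lem:paths}
Let $\delta$ be a pseudometric on $\{1, \dots, n\}$ and $1 \leq t \leq 1/h$. The average of $\delta(i,j)$ over the pairs with $|x_i - x_j| \leq th$ is $\lesssim t \sum p_{ij}\, \delta(i,j)$.
\end{lemma}

\begin{proof}
Let $\ell = 3th$, and let $\vol$ be $d$-dimensional measure on $\mathcal{M}$. There is a random curve $\gamma : [0,1] \to \mathcal{M}$, with Lipschitz constant $\lesssim \ell$, such that
\begin{enumerate}
\item[(i)] for each $s$, the law of $\gamma(s)$ is $\lesssim \vol$;
\item[(ii)] the law of $(\gamma(0),\gamma(1))$ is $\gtrsim \ell^{-d} \vol \otimes \vol$ on the set $\{|x - x'| \leq \ell\}$.
\end{enumerate}
If $\mathcal{M}$ is the image of a convex body, choose a uniformly random pair of points of the body at distance at most $C\ell$, and take the image of the segment between them. If $\mathcal{M}$ is a closed manifold, take $\gamma(s) = \exp_x(s\xi)$, with $x$ uniform in $\mathcal{M}$ and $\xi$ uniform in the ball of radius $C\ell$ of the tangent space. Then (i) holds because the geodesic flow preserves Liouville measure. Property (ii) holds because $\exp_x$ is uniformly Lipschitz on this ball and its image contains all points of $\mathcal{M}$ within distance $\ell$ of $x$.

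Choose an integer $J \asymp t$ so that consecutive points $\gamma(a/J)$, $0 \leq a \leq J$, are within distance $h$. Given $\gamma$, choose indices $i_0, \dots, i_J$ independently, with $i_a$ uniform among the $\asymp k$ data points within distance $h$ of $\gamma(a/J)$. By (i), the probability that $(i_a,i_{a+1}) = (i,j)$ is $\lesssim h^d/k^2 = 1/(nk)$, and it vanishes unless $|x_i - x_j| \leq 3h$. For $i \neq j$ it is therefore $\lesssim p_{ij}$, by Lemma \ref{lem:affinities}. The triangle inequality now gives
$$\E\, \delta(i_0,i_J) \lesssim t \sum p_{ij}\, \delta(i,j).$$
On the other hand, if $|x_i - x_j| \leq th$, then (ii) shows that $(i_0,i_J) = (i,j)$ with probability $\gtrsim \ell^{-d} h^{2d}/k^2 \asymp 1/(nk\, t^d)$. The claim follows from \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
Existence and $Z \asymp nk$ are Lemma \ref{lem:Z}. Let $R \geq 2$, and take the labels of Lemma \ref{lem:labels} with parameter $R^\beta$. For integers $v \geq 0$ we have $\log(1 + Rv) \lesssim \log R \cdot \log(1+v)$. Since $d\beta - 2 = -\beta$, we obtain
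$$ \Delta \lesssim (\log R)\, R^{-\beta} + R^{d\beta - 2} \lesssim (\log R)\, R^{-\beta}.$$
Because $1/R \leq R^{-\beta}$, the Proposition yields
\begin{equation}\label{eq:manifold}
N(R) \lesssim nk\, R^{d\beta} \log R \qquad \mbox{and} \qquad \sum_{r_{ij} > R} p_{ij} \leq \E \cut(\Pi_R) \lesssim (\log R)^4 R^{-\beta}.
\end{equation}
These are the upper bounds in (b) and (c).

\textit{Part (a).} Let $\delta(i,j)$ be the probability that $\Pi_R$ separates $i$ and $j$. This is a pseudometric, and it equals 1 if $r_{ij} > R$. Lemma \ref{lem:paths} and \eqref{eq:manifold} give the first inequality. For the second, divide the bound for $N(R)$ by \eqref{eq:count}.

\textit{Part (b).} Put $t = cR^\beta/(\log R)^4$ with a small constant $c$. In the stated range of $R$ we have $1 \leq t \leq 1/h$. By (a), at least half of the pairs with $|x_i - x_j| \leq th$ have $r_{ij} \leq R$. Hence $N(R) \gtrsim nk\, t^d$.

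\textit{Part (c).} Now $\beta \leq 2/3$. Put $R' = R (\log R)^{18}$ and $t = C' R'^{\beta} \log R'$ with a large constant $C'$. If the constant $C$ in the range of $R$ is large enough, then $1 \leq t \leq 1/h$. By (a), at least half of the pairs with $|x_i - x_j| \leq th$ have $r_{ij} > R'$. Lemma \ref{lem:paths}, applied to $\delta(i,j) = \min(1, r_{ij}/R')$, gives
$$ \frac{R'^{-\beta}}{\log R} \lesssim \sum p_{ij} \min\left(1, \frac{r_{ij}}{R'}\right) \leq \sum_{r_{ij} > R} p_{ij} + \frac{1}{R'} \int_0^R \sum_{r_{ij} > s} p_{ij}\, ds.$$
By \eqref{eq:manifold}, the last term is
$$ \lesssim (\log R)^4\, \frac{R^{1-\beta}}{R'} = (\log R)^{4 - 18(1-\beta)} R'^{-\beta} \leq \frac{R'^{-\beta}}{(\log R)^2}.$$
For large $R$ it can be absorbed into the left side. We are left with
$$ \sum_{r_{ij} > R} p_{ij} \gtrsim \frac{R'^{-\beta}}{\log R} \geq (\log R)^{-13} R^{-\beta}. \qedhere$$
\end{proof}

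\begin{thebibliography}{99}

\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, An analysis of the t-SNE algorithm for data visualization, Conference on Learning Theory (2018), 1455--1462.

\bibitem{AF} A. Auffinger and D. Fletcher, Equilibrium distributions for t-distributed stochastic neighbour embedding, preprint, 2023.

\bibitem{BSV} N. Bergam, S. Snoeck and N. Verma, t-SNE exaggerates clusters, provably, arXiv:2510.07746.

\bibitem{BGLL} V. D. Blondel, J.-L. Guillaume, R. Lambiotte and E. Lefebvre, Fast unfolding of communities in large networks, J. Stat. Mech. (2008), P10008.

\bibitem{CM} T. T. Cai and R. Ma, Theoretical foundations of t-SNE for visualizing high-dimensional clustered data, J. Mach. Learn. Res. 23 (2022).

\bibitem{CHMP} J. Calder, Z. Huang, R. Murray and A. Pickarski, On the continuum limit of t-SNE for data visualization, arXiv:2604.12041.

\bibitem{C} H. Cartan, Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications, Ann. Sci. \'Ecole Norm. Sup. 45 (1928), 255--346.

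\bibitem{CCGGP} M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, Approximating a finite metric by a small number of tree metrics, Foundations of Computer Science (1998), 379--388.

\bibitem{CSC} T. Coulhon and L. Saloff-Coste, Isop\'erim\'etrie pour les groupes et les vari\'et\'es, Rev. Mat. Iberoamericana 9 (1993), 293--314.

\bibitem{HM} N. Haridas and R. Murray, On the abundance of critical points of the t-SNE energy, arXiv:2609.04379.

\bibitem{JW} S. Jeong and H.-T. Wu, Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold, arXiv:2401.17675.

\bibitem{LM} R. Li and E. Mossel, Some theoretical limitations of t-SNE, arXiv:2604.13295.

\bibitem{LS} G. C. Linderman and S. Steinerberger, Clustering with t-SNE, provably, SIAM J. Math. Data Sci. 1 (2019), 313--332; arXiv:1706.02582.

\bibitem{MH} L. van der Maaten and G. Hinton, Visualizing data using t-SNE, J. Mach. Learn. Res. 9 (2008), 2579--2605.

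\bibitem{MP} R. Murray and A. Pickarski, Large data limits and scaling laws for tSNE, arXiv:2410.13063.

\bibitem{NG} M. E. J. Newman and M. Girvan, Finding and evaluating community structure in networks, Phys. Rev. E 69 (2004), 026113.

\bibitem{N} A. Noack, Modularity clustering is force-directed layout, Phys. Rev. E 79 (2009), 026102.

\bibitem{RB} J. Reichardt and S. Bornholdt, Statistical mechanics of community detection, Phys. Rev. E 74 (2006), 016110.

\bibitem{SS} U. Shaham and S. Steinerberger, Stochastic Neighbor Embedding separates well-separated clusters, arXiv:1702.02670.

\bibitem{TDN} V. A. Traag, P. Van Dooren and Y. Nesterov, Narrow scope for resolution-limit-free community detection, Phys. Rev. E 84 (2011), 016114.

\bibitem{TWE} V. A. Traag, L. Waltman and N. J. van Eck, From Louvain to Leiden: guaranteeing well-connected communities, Sci. Rep. 9 (2019), 5233.

\bibitem{VGW} N. Veldt, D. F. Gleich and A. Wirth, Unifying sparsest cut, cluster deletion, and modularity clustering objectives with correlation clustering, arXiv:1712.05825.

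\bibitem{YCC} Z. Yang, Y. Chen and J. Corander, T-SNE is not optimized to reveal clusters in data, arXiv:2110.02573.

\end{thebibliography}

\end{document}
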